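# The leader's exact worst-case share and the limits of branch-and-cut under partially binary rule when the follower opens at least as many facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential competitive facility location problem under partially binary rule. Both firms choose from the same sites, the leader opens $p$ facilities, the follower opens $r\ge p$, and the attractiveness values of each customer lie within a factor $\kappa>1$. For all such $p$, $r$ and $\kappa$, we determine the infimum $\mu=\mu(\kappa,p/r)$ of the leader's optimal market share, and we show that solving one $p$-median problem secures this share. For $p=r$,
$$\mu=\min_{k\ge1}\frac1{k+1}\Big(\frac{k}{1+\kappa^{1/k}}+\frac{\kappa}{1+\kappa}\Big)\sim\frac{\ln\ln\kappa}{\ln\kappa}\qquad(\kappa\to\infty).$$
For fixed $r/p>1$, $\mu$ has order $\sqrt{\ln\kappa}\,\exp(-\sqrt{2\ln(r/p)\ln\kappa})$. The matching instances show that the formulations of Guo et al. (2025) have worst-case integrality gap between $p/(2r\mu)$ and $1/\mu$. The lower bound persists under exact convexification of the hypographs, and under arbitrary branching with subexponentially many leaves in the number of customers. Finally, for $p=r$ and every fixed $\kappa$, the optimal share lies in $[\mu,1/2]$, and it is NP-hard to distinguish instances near one end of this interval from instances near the other. The instances can be realized on networks with exponential distance decay. We make no claim about planar instances.

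## 1 Introduction

In a competitive facility location problem, firms choose sites in order to attract demand from a common set of customers. In the sequential version (SCFLP), a leader opens $p$ facilities, and a follower then opens $r$ facilities with full knowledge of that decision. The outcome depends on the customer choice rule. Under the binary rule, a customer uses only the most attractive open facility. Under the proportional rule, all open facilities receive some demand. The partially binary rule of Hakimi (1990) lies between the two: a customer compares the best facility of each firm and divides demand according to the two attractiveness values.

Guo et al. (2025) gave the first exact approach to the SCFLP under partially binary rule. Their two new formulations have root gaps of at most about $0.1\%$ on the benchmark of Biesinger et al. (2016), which they attribute to convexifying the leader's share for each follower solution. Their tables show a further regularity. For each number of customers, all instances with $p=r$ have the same optimal value, as would happen if the leader always kept exactly half of the market.

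In this paper, we ask how far below one half the leader can be pushed when $p\le r$, and whether any strengthening of these formulations can detect the loss. We measure instances by the largest ratio $\kappa$ between two attractiveness values of one customer.

### 1.1 Solution approaches and known bounds

Biesinger et al. (2016) proposed an evolutionary algorithm for the problem. Qi et al. (2024) developed a branch-and-cut (B&C) algorithm for the proportional rule, which Guo et al. (2025) adapted and strengthened. For the proportional rule, Xiao et al. (2026, Theorem 3.5) constructed instances whose master problem is inexact until it contains all of the exponentially many follower solutions. That statement does not quantify the remaining gap. Dey et al. (2023) proved lower bounds on general branch-and-bound trees for single-level problems.

Under the binary rule, the leader's problem is $\Sigma_2^p$-hard (Noltemeier et al., 2007; Davydov et al., 2014). Guaranteed shares under this rule have been studied in Euclidean space (Chawla et al., 2006; de Berg and van Wordragen, 2026), and for arbitrary preferences with $p>r=1$ (Charikar et al., 2025). With arbitrary preferences and $p=r=1$, Condorcet cycles rule out any positive guarantee. For the partially binary rule with $p\le r$, we know of no published guarantee beyond the immediate bound $1/(1+\kappa)$.

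Our proofs use several known ideas. Potentials are the usual certificates for minimum mean cycles (see Karp, 1978). Maximizing a sum of transformed utilities to resist deviations is a familiar device in fair allocation (Fain et al., 2018). Our instances combine Condorcet's cyclic shift with budgeted offers of the kind studied by Myerson (1993). The hardness proof uses the multi-prover system of Feige (1998) and a product gadget like the one in his reduction to maximum coverage.

### 1.2 Contributions

All results concern a common set of sites and $p\le r$. Let $\gamma=p/r$.

1. We show that the worst-case optimal share equals the value $\mu(\kappa,\gamma)$ of a one-dimensional dynamic program, and that a single $p$-median problem secures it (Theorems 3.3 and 4.3). We give a closed formula for $\gamma=1$ and sharp asymptotics in $\kappa$ for every fixed $\gamma$ (Proposition 3.4).

2. We determine the worst-case integrality gap of the formulations of Guo et al. (2025) within a factor $2/\gamma$. For $p=r$, the gap after exact convexification is precisely $1/(2\mu(\kappa,1))$, which is also the gap of the trivial bound $1/2$ (Corollary 4.4).

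3. For fixed $\kappa$ and $\gamma$, we construct instances with $m$ customers, polynomially many sites, and optimal value as close to $\mu$ as desired. Proving the bound $\gamma/2-\varepsilon$ on them takes $e^{\varepsilon^2m/2}$ leaves, with arbitrary branching and all inequalities valid for the hypographs at each node. It also takes that many follower solutions, however the master problem is solved (Theorem 4.5).

4. For fixed $\kappa$ and $\gamma$ with $\mu<\gamma/2$, we prove that it is NP-hard to distinguish optimal values at most $\mu+\varepsilon$ from those at least $\gamma/2-\varepsilon$ (Theorem 5.1). For $p=r$, therefore, no polynomial-time upper bound has a better worst-case ratio than the constant $1/2$, unless P = NP.

### 1.3 Organization and Notations

Section 2 states the problem and its relaxations. Section 3 proves the guarantee, and Section 4 constructs the matching instances. Section 5 gives the hardness result, and Section 6 concludes. The longer proofs are in the appendices.

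We write $[n]=\{1,\dots,n\}$ and identify a set of sites with its incidence vector. The notation $f\sim g$ means that $f/g\to1$ as $\kappa\to\infty$.

## 2 Problem formulation

Let $[m]$ be the customers and $[n]$ the sites, with $p\le r\le n$. Customer $i$ has demand $w_i>0$, normalized so that $\sum_iw_i=1$, and site $j$ has attractiveness $v_{ij}>0$ for this customer. For $\kappa>1$, an instance is *$\kappa$-bounded* if $v_{ij}\le\kappa v_{ij'}$ for all $i,j,j'$. Put
$$h(a,b)=\frac a{a+b},\qquad v_i(S)=\max_{j\in S}v_{ij},\qquad g(S,T)=\sum_{i=1}^mw_i\,h\big(v_i(S),v_i(T)\big).$$
Scaling the values of one customer does not change $g$, so we assume $v_{ij}\in[1,\kappa]$.

Let $\mathcal X$ and $\mathcal Y$ be the families of $p$-subsets and $r$-subsets of $[n]$. As in Guo et al. (2025), both firms may use the same site. The leader's optimal share is
$$\eta^*=\max_{S\in\mathcal X}\min_{T\in\mathcal Y}g(S,T).$$

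Guo et al. (2025) describe each hypograph
$$\mathcal U_T=\{(\eta,x)\in\mathbb R\times\{0,1\}^n:\eta\le g(x,T)\}$$
by classic submodular inequalities (formulation SF), by improved submodular inequalities (GSF), or with assignment variables (EF). The linear programming (LP) relaxation of EF maximizes $\eta$ over $x\in[0,1]^n$ and $z\ge0$ subject to
$$\sum_jx_j=p,\qquad z_{ij}\le x_j,\qquad\sum_jz_{ij}\le1,\qquad\eta\le\sum_{i,j}w_i\,h\big(v_{ij},v_i(T)\big)z_{ij}\quad\forall\,T\in\mathcal Y.$$
Let $\eta_{\rm LP}$ be the LP value of any one of the three formulations. Each of them implies $\eta\le1$.

Theorem 4.3 of Guo et al. (2025) states that the improved inequalities describe $\operatorname{conv}(\mathcal U_T)$. This does not hold in general (Appendix A), so stronger valid inequalities exist. To cover all of them, at every node of a search tree, we define for nonempty $\mathcal Q\subseteq\mathcal X$
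$$\eta_{\rm conv}(\mathcal Q)=\max_{\xi}\ \min_{T\in\mathcal Y}\ \mathbb E_{S\sim\xi}\,g(S,T),$$
where $\xi$ ranges over the probability distributions on $\mathcal Q$. We write $\eta_{\rm conv}=\eta_{\rm conv}(\mathcal X)$.

A *hypograph inequality for $\mathcal Q$* is a linear inequality that, for some $T\in\mathcal Y$, holds at all $(\eta,x)\in\mathcal U_T$ with $x\in\mathcal Q$. It may involve $z$. In that case, each $x$ is accompanied by the vector $z(x)$ that assigns every customer to its most attractive open site, with ties broken by index. All constraints of SF, GSF and EF are hypograph inequalities for $\mathcal X$.

**Lemma 2.1.** *We have $\eta_{\rm conv}(\mathcal Q)\le1/2$. The maximum of $\eta$ subject to any collection of hypograph inequalities for $\mathcal Q$ is at least $\eta_{\rm conv}(\mathcal Q)$.*

*Proof.* Let $\xi$ be optimal. Draw $S$ and $S'$ independently from $\xi$, and extend $S'$ to an $r$-set $T$. Since $h(a,b)+h(b,a)=1$, we have $\mathbb E\,g(S,T)\le\mathbb E\,g(S,S')=1/2$. This proves the first statement.

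Now consider a hypograph inequality associated with a fixed $T$, and let $s=\mathbb E\,g(S,T)-\eta_{\rm conv}(\mathcal Q)\ge0$. The inequality holds at $(g(x,T)-s,x,z(x))$ for every $x\in\mathcal Q$. It therefore holds at the mean $(\eta_{\rm conv}(\mathcal Q),\mathbb E\,x,\mathbb E\,z(x))$, and this point does not depend on $T$. ∎

In particular,
$$\eta^*\le\eta_{\rm conv}\le\min\{\eta_{\rm LP},1/2\},\qquad\eta_{\rm LP}\le1.\tag{1}$$

## 3 A market share guarantee based on the $p$-median problem

In this section, we define $\mu$ and show that the leader can always obtain this share.

**Definition 3.1.** A *cycle* is a sequence $a=(a_0,\dots,a_k)$ in $[1,\kappa]$ with $k\ge1$ and $a_0=1$. Put $a_{k+1}=1$ and
$$\pi_\ell=\frac{\gamma^\ell}{1+\gamma+\dots+\gamma^k},\qquad c(a)=\sum_{\ell=0}^k\pi_\ell\,h(a_\ell,a_{\ell+1}).$$
We define $\mu=\mu(\kappa,\gamma)$ as the infimum of $c(a)$ over all cycles.

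Intuitively, the leader offers attractiveness $a_\ell$ to a fraction $\pi_\ell$ of the customers, and the follower offers those customers $a_{\ell+1}$.

**Lemma 3.2.** *There is a nondecreasing function $\varphi:[1,\kappa]\to\mathbb R_+$, depending only on $\kappa$ and $\gamma$, such that*
$$h(b,b')\ge\mu+\varphi(b)-\gamma\varphi(b')\qquad\forall\,b,b'\in[1,\kappa].\tag{2}$$

*Proof.* Define
$$\varphi(b)=\inf\Big\{\sum_{\ell=0}^k\gamma^\ell\big(h(b_\ell,b_{\ell+1})-\mu\big):\ k\ge1,\ b_0=b,\ b_1,\dots,b_k\in[1,\kappa],\ b_{k+1}=1\Big\}.$$
Only the first term depends on $b$, so $\varphi$ is nondecreasing. The definition of $\mu$ gives $\varphi(1)\ge0$, so $\varphi$ is finite and nonnegative. Placing $b$ in front of a sequence that starts at $b'$ gives $\varphi(b)\le h(b,b')-\mu+\gamma\varphi(b')$. ∎

Let
$$\Phi(S)=\sum_iw_i\varphi(v_i(S))=\sum_iw_i\max_{j\in S}\varphi(v_{ij}).$$
Maximizing $\Phi$ over $\mathcal X$ is a $p$-median problem with costs $w_i(\varphi(\kappa)-\varphi(v_{ij}))$.

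**Theorem 3.3.** *In a $\kappa$-bounded instance with $p\le r$, every maximizer $S$ of $\Phi$ over $\mathcal X$ satisfies $g(S,T)\ge\mu(\kappa,p/r)$ for all $T\in\mathcal Y$.*

*Proof.* Let $S'$ be a uniformly random $p$-subset of $T$. For each customer, $S'$ contains a fixed most attractive site of $T$ with probability $\gamma$. As $\varphi\ge0$, it follows that $\Phi(S)\ge\mathbb E\,\Phi(S')\ge\gamma\Phi(T)$. Summing (2) with weights $w_i$ gives
$$g(S,T)\ge\mu+\Phi(S)-\gamma\Phi(T)\ge\mu.\qquad∎$$

The next proposition evaluates $\mu$. Its proof is in Appendix B.

**Proposition 3.4.** *(i) For every $\kappa>1$,*
$$\mu(\kappa,1)=\min_{k\ge1}\frac1{k+1}\Big(\frac k{1+\kappa^{1/k}}+\frac\kappa{1+\kappa}\Big)<\frac12,\tag{3}$$
*where $k$ is an integer. Moreover, $\mu(\kappa,1)\sim\ln\ln\kappa/\ln\kappa$.*

*(ii) For fixed $\gamma\in(0,1)$,*
$$\mu(\kappa,\gamma)\sim\frac{1-\gamma}{\sqrt\gamma}\sqrt{\frac{2\ln\kappa}{\ln(1/\gamma)}}\ \exp\Big(-\sqrt{2\ln(1/\gamma)\ln\kappa}\Big).$$

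Thus, for each fixed ratio $r/p$, the guarantee decays more slowly than any negative power of $\kappa$.

## 4 A matching family of instances

In this section, we show that Theorem 3.3 is best possible for every $p\le r$. We then use the same instances to bound the strength of the formulations and the size of search trees.

### 4.1 The proposed instances

Fix a cycle $a$, and fix an integer $Z\ge1/\gamma$ such that all $Z\pi_\ell$ are integers. Consider $m$ customers of demand $1/m$, where $Z$ divides $m$.

A *pattern* is a map $f:[m]\to\{0,\dots,k\}$. Each site will be a pattern $f$, with attractiveness $v_{if}=a_{f(i)}$. We use two kinds of patterns:

- An *affordable* pattern takes each value $\ell\in[k]$ at most $\pi_\ell m/p$ times.
- A *layout* takes each value $\ell\in\{0,\dots,k\}$ exactly $\pi_\ell m$ times.

For a layout $F$, let $F^+(i)=F(i)+1\bmod(k+1)$. Then
$$\frac1m\sum_ih\big(a_{F(i)},a_{F^+(i)}\big)=c(a),\qquad|\{i:F^+(i)=\ell\}|=\pi_{\ell-1}m=r\cdot\frac{\pi_\ell m}p\quad\forall\,\ell\in[k].\tag{4}$$
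So $F$ uses the allowance of $p$ affordable patterns, and $F^+$ uses the allowance of $r$ of them. Finally, put
$$H(b)=\sum_{\ell=0}^k\pi_\ell\,h(a_\ell,b),\qquad\Lambda(f)=\frac1m\sum_i\big(H(1)-H(a_{f(i)})\big).$$
The function $H$ is decreasing, so every term of $\Lambda(f)$ is nonnegative.

**Lemma 4.1.** *Suppose that all sites are affordable patterns.*

*(i) For each $S\in\mathcal X$, there is a layout $F$ with $v_i(S)\le a_{F(i)}$ for all $i$.*

*(ii) For each $T\in\mathcal Y$, we have $\sum_{f\in T}\Lambda(f)\le H(1)-\gamma/2$.*

*Proof.* (i) Set $F(i)=f(i)$ for a site $f\in S$ that attains $v_i(S)$. Each $\ell\in[k]$ is then used at most $\pi_\ell m$ times. Move customers from the value $0$ to the values that are used too rarely, until $F$ is a layout. Since $a_0=1$, no $a_{F(i)}$ decreases.

(ii) Put $\pi'_0=\pi_k$ and $\pi'_\ell=\pi_{\ell-1}=r\pi_\ell/p$ for $\ell\in[k]$. Affordability gives
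$$\sum_{f\in T}\Lambda(f)\le\sum_{\ell=1}^k\pi'_\ell\big(H(1)-H(a_\ell)\big)=H(1)-\sum_{\ell=0}^k\pi'_\ell H(a_\ell).$$
We have $\pi_\ell\ge\gamma\pi'_\ell$ for every $\ell$, including $\ell=0$. Hence the last sum is at least $\gamma\sum_{j,\ell}\pi'_j\pi'_\ell\,h(a_j,a_\ell)=\gamma/2$. ∎

Let $I(a,p)$ be the instance with $m=Zp$ customers whose sites are all affordable patterns. It is $\kappa$-bounded, and $r\le m\le n\le(m+1)^Z$. For fixed $a$ and $\gamma$, its size is polynomial in $p$.

In $I(a,p)$, the numbers $\pi_\ell m/p$ are integers. Divide each nonzero level set of a layout $F$ into $p$ equal parts. This yields $p$ sites with disjoint supports, which form a set $S_F\in\mathcal X$ with $v_i(S_F)=a_{F(i)}$ for all $i$. We fix one such set for each $F$.

**Proposition 4.2.** *In $I(a,p)$, we have $\eta^*\le c(a)$. A uniformly random layout $F$ satisfies $\mathbb E\,g(S_F,T)\ge\gamma/2$ for all $T\in\mathcal Y$. In particular, $\eta_{\rm conv}\ge\gamma/2$.*

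*Proof.* Given $S\in\mathcal X$, take $F$ from Lemma 4.1(i). By (4), the pattern $F^+$ can be divided into $r$ affordable patterns with disjoint supports. They form a set $T$ with $v_i(T)=a_{F^+(i)}$, so $g(S,T)\le c(a)$.

For a random layout, each $F(i)$ has distribution $\pi$. Therefore
$$\mathbb E\,g(S_F,T)=\frac1m\sum_iH(v_i(T))\overset{(a)}\ge H(1)-\sum_{f\in T}\Lambda(f)\overset{(b)}\ge\frac\gamma2.$$
Here (a) holds because $H(1)-H(v_i(T))$ is one of the nonnegative terms $H(1)-H(a_{f(i)})$ with $f\in T$, and (b) is Lemma 4.1(ii). ∎

Theorem 3.3 and Propositions 3.4 and 4.2 together determine the worst case.

**Theorem 4.3.** *For all $1\le p\le r$ and $\kappa>1$, the infimum of $\eta^*$ over the $\kappa$-bounded instances with these $p$ and $r$ equals $\mu(\kappa,p/r)$. For $p=r$, the infimum is attained.*

Every instance with $v_{ij}\in[1,\kappa]$ can be realized on a network with attractiveness $e^{-\beta d_{ij}}$, for any $\beta>0$. Join customer $i$ to site $j$ by an edge of length $d_{ij}=(2\ln\kappa-\ln v_{ij})/\beta$. The lengths differ by a factor of at most two, so each edge is a shortest path. Moreover, $e^{-\beta d_{ij}}=v_{ij}/\kappa^2$.

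### 4.2 Strength of the formulations

**Corollary 4.4.** *Fix $p\le r$ and $\kappa>1$. With suprema taken over the $\kappa$-bounded instances,*
$$\frac\gamma{2\mu}\le\sup\frac{\eta_{\rm conv}}{\eta^*}\le\frac1{2\mu},\qquad\frac\gamma{2\mu}\le\sup\frac{\eta_{\rm LP}}{\eta^*}\le\frac1\mu.$$
*For $p=r$,*
$$\sup\frac{\eta_{\rm conv}}{\eta^*}=\sup\frac{\min\{\eta_{\rm LP},1/2\}}{\eta^*}=\frac1{2\mu(\kappa,1)}\sim\frac{\ln\kappa}{2\ln\ln\kappa}.$$

*Proof.* The upper bounds follow from (1) and Theorem 3.3. The lower bounds follow from (1) and Proposition 4.2 by letting $c(a)$ tend to $\mu$. ∎

For example, the large instances of Guo et al. (2025) are $\kappa$-bounded with $\kappa=e^{7\sqrt2}$. For this $\kappa$, the term $k=4$ of (3) is about $0.262$. So for every $p=r$, there is an instance with the same $\kappa$ and $5p$ customers whose bound exceeds the optimum by more than $90\%$, even after exact convexification.

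### 4.3 Size of the search tree

The leaves of a B&C tree define sets $\mathcal Q_1,\dots,\mathcal Q_N$ of leader solutions that cover $\mathcal X$. By Lemma 2.1, an LP made of hypograph inequalities for $\mathcal Q_t$ has value at least $\eta_{\rm conv}(\mathcal Q_t)$. Part (i) below places no restriction on these sets, so it applies to every branching rule. Part (ii) applies to every method of solving the master problem.

**Theorem 4.5.** *Consider $I(a,p)$, whose optimal value is at most $c(a)$, and let $\varepsilon>0$.*

*(i) If nonempty sets $\mathcal Q_1,\dots,\mathcal Q_N$ cover $\mathcal X$ and $\eta_{\rm conv}(\mathcal Q_t)\le\gamma/2-\varepsilon$ for all $t$, then $N\ge e^{\varepsilon^2m/2}$.*

*(ii) If a nonempty $\mathcal Y'\subseteq\mathcal Y$ satisfies $\max_{S\in\mathcal X}\min_{T\in\mathcal Y'}g(S,T)\le\gamma/2-\varepsilon$, then $|\mathcal Y'|\ge e^{\varepsilon^2m/2}$.*

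*Proof.* Fix a distribution $\zeta$ on $\mathcal Y$. For a uniformly random layout $F$, let
$$R_\zeta(F)=\mathbb E_{T\sim\zeta}\,g(S_F,T)=\frac1m\sum_i\mathbb E_{T\sim\zeta}\,h\big(a_{F(i)},v_i(T)\big).$$
Its mean is at least $\gamma/2$ by Proposition 4.2. Exchanging the values of two customers moves their two terms in opposite directions, so it changes $R_\zeta$ by at most $1/m$.

Reveal $F(1),\dots,F(m)$ in turn. Given the earlier values, the conditional distributions for two possible values of $F(i)$ can be coupled so that the layouts differ by one exchange. The Doob martingale of $R_\zeta$ thus has increments of absolute value at most $1/m$. Azuma's inequality gives
$$\Pr\big[R_\zeta(F)\le\gamma/2-\varepsilon\big]\le e^{-\varepsilon^2m/2}.\tag{5}$$

In (i), the minimax theorem provides for each $t$ a distribution $\zeta_t$ with $\mathbb E_{T\sim\zeta_t}\,g(S,T)\le\gamma/2-\varepsilon$ for all $S\in\mathcal Q_t$. By (5), $\Pr[S_F\in\mathcal Q_t]\le e^{-\varepsilon^2m/2}$. These $N$ events cover the sample space, which proves (i). In (ii), the events in (5) for the point masses at $T\in\mathcal Y'$ cover the sample space. ∎

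## 5 A hardness result based on multi-prover systems

We now turn to arbitrary bounds. In $I(a,p)$, the follower can shift every layout. We delete some sites so that one layout becomes safe when a given formula is satisfiable, while almost all of every layout can still be shifted when it is not. The proof is in Appendix C.

**Theorem 5.1.** *Fix $\kappa>1$, a rational $\gamma\in(0,1]$, and $\varepsilon>0$ with $\mu(\kappa,\gamma)+\varepsilon<\gamma/2-\varepsilon$. For $\kappa$-bounded instances with $p/r=\gamma$, where $p$ is part of the input, it is NP-hard to distinguish*
$$\eta^*\ge\gamma/2-\varepsilon\qquad\text{from}\qquad\eta^*\le\mu(\kappa,\gamma)+\varepsilon.$$

For $p=r$, these two cases are the ends of the whole range of possible optimal values.

**Corollary 5.2.** *Fix $\kappa>1$, let $\mu=\mu(\kappa,1)$, and consider $\kappa$-bounded instances with $p=r$.*

*(i) The constant $1/2$ is an upper bound on $\eta^*$ within the factor $1/(2\mu)$. Unless P = NP, no polynomial-time computable upper bound achieves a smaller constant factor.*

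*(ii) Let $0<\varepsilon<1/4-\mu/2$. Unless NP = coNP, no proof system verifiable in polynomial time has polynomial-size proofs of $\eta^*<1/2-\varepsilon$ for all instances with $\eta^*\le\mu+\varepsilon$.*

*Proof.* The first claim follows from (1) and Theorem 3.3. A bound with factor $\alpha<1/(2\mu)$ would separate the two cases of Theorem 5.1 once $\alpha(\mu+\varepsilon)<1/2-\varepsilon$. The proofs in (ii) would certify the negative instances of an NP-complete problem. ∎

Part (ii) places no limit on the time spent finding a proof. It therefore covers B&C algorithms that solve NP-hard separation problems, provided that their cuts have short certificates of validity.

## 6 Conclusions

For $\kappa$-bounded instances with common sites and $p\le r$, we have determined the leader's worst-case market share and shown that one $p$-median problem secures it. For each fixed $r/p$, its reciprocal gives the order of the integrality gap of the known formulations. When $p=r$, exact convexification does not improve the worst-case ratio of the trivial bound $1/2$. Neither does branching with subexponentially many leaves, nor any polynomial-time bound unless P = NP.

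The small gaps observed in computations must therefore come from additional structure in the test instances, such as planarity or randomness. We have not determined the worst-case share for planar instances or for $p>r$, or the exact constant in the gap for $p<r$.

## Appendix A. An example in which the improved inequalities do not describe $\operatorname{conv}(\mathcal U_T)$

We use the classical fractional example of Cornuéjols et al. (1977). Let $n=r=4$ and $T=[4]$. For each of the six pairs of sites, take a customer of demand $1/6$, with attractiveness $2$ on that pair and $1$ elsewhere.

For $|S|=0,1,2,3,4$, the share $g(S,T)$ equals $0,\frac{15}{36},\frac{17}{36},\frac{18}{36},\frac{18}{36}$, respectively. Hence $\eta\le(15+\sum_jx_j)/36$ is valid for $\mathcal U_T$.

At $x=(\frac12,\frac12,\frac12,\frac12)$, every customer can be assigned entirely within its pair. So $\eta=1/2$ is feasible for the relaxation of EF, and equivalently for the improved submodular inequalities. This point violates the valid inequality, whose right-hand side is $17/36$.

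## Appendix B. Proof of Proposition 3.4

**Part (i).** Put $\Delta=\ln\kappa$ and $\tau(s)=\tanh(s/2)$. Then $h(a,b)=\frac12-\frac12\tau(\ln b-\ln a)$. Minimizing $c(a)$ therefore means maximizing the average of $\tau$ over the steps of a closed walk in $[0,\Delta]$ that passes through $0$.

Fix $N\ge3$. Among all closed walks in $[0,\Delta]$ with at most $N$ steps, whether or not they pass through $0$, choose one with the largest average. It exists by compactness. Its average is positive, because $2\tau(\Delta/2)>\tau(\Delta)$.

Let $s,s'$ be cyclically consecutive steps. The addition formula gives
$$\tau(s+s')-\tau(s)-\tau(s')=-\frac{\tau(s)\tau(s')\big(\tau(s)+\tau(s')\big)}{1+\tau(s)\tau(s')}.$$
If $ss'(s+s')\le0$, merging the two steps does not decrease the positive sum and reduces the number of steps. This contradicts optimality. So either both steps ascend, or one ascends and the other is a strictly longer descent.

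In the second case, the point between the two steps is a peak or a valley. The derivative $\tau'(s)$ strictly decreases in $|s|$, so raising the peak or lowering the valley would increase the sum. Thus every peak is at $\Delta$ and every valley is at $0$.

The walk consequently consists of pieces that ascend from $0$ to $\Delta$ in some number $k$ of steps and return in one step. Since $\tau$ is concave on $\mathbb R_+$, such a piece has average at most
$$\frac{k\tau(\Delta/k)-\tau(\Delta)}{k+1}.$$
The cycle $a_\ell=\kappa^{\ell/k}$ attains this value. As $N$ was arbitrary, $\mu(\kappa,1)$ is the infimum of the terms in (3). These terms tend to $1/2$ as $k\to\infty$, and the term $k=2$ is below $1/2$. Hence the infimum is attained and is less than $1/2$.

For the asymptotics, the choice $k=\lfloor\Delta/\ln\Delta\rfloor$ gives $\mu\le(1+\ln\Delta)/\Delta$. Conversely, fix $\varepsilon>0$. If $k\le(1+\varepsilon)\Delta/\ln\Delta$, the second summand in (3) contributes at least $(1-o(1))\ln\Delta/((1+\varepsilon)\Delta)$. Otherwise $\kappa^{1/k}\le\Delta^{1/(1+\varepsilon)}$. The first summand then contributes at least $\frac14\Delta^{-1/(1+\varepsilon)}$, which exceeds $\ln\Delta/\Delta$ for large $\Delta$.

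**Part (ii).** Put $\theta=\sqrt{2\ln\kappa/\ln(1/\gamma)}$, so that $\kappa=\gamma^{-\theta^2/2}$. We must show that $\mu\sim(1-\gamma)\,\theta\,\gamma^{\theta-1/2}$. For an integer $M\ge1$, define
$$e_M=\Big(\kappa^{-1}\prod_{\ell=0}^{M-1}\gamma^\ell\Big)^{1/M}=\gamma^{\theta-\frac12+\frac{(\theta-M)^2}{2M}}.$$

For the upper bound, take $k=\lfloor\theta\rfloor$ and $a_{\ell+1}/a_\ell=\gamma^\ell/e_k$ for $\ell<k$. These ratios are at least $1$ and have product $\kappa$, so $a$ is a cycle. Since $h(b,b')\le b/b'$,
$$\sum_{\ell=0}^k\gamma^\ell h(a_\ell,a_{\ell+1})\le ke_k+\gamma^k\le(1+o(1))\,\theta\,\gamma^{\theta-1/2}.$$
Dividing by $1+\gamma+\dots+\gamma^k$, which tends to $1/(1-\gamma)$, gives the upper bound.

For the lower bound, take a cycle with $c(a)\le(1+1/\theta)\mu$ and extend it periodically. With $h_\ell=h(a_\ell,a_{\ell+1})$, we have
$$c(a)=(1-\gamma)\sum_{\ell\ge0}\gamma^\ell h_\ell.$$
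Let $M=\lfloor\theta-\theta^{1/3}\rfloor$. By the upper bound, uniformly for $\ell<M$,
$$h_\ell\le\frac{c(a)}{(1-\gamma)\gamma^M}=O\big(\theta\,\gamma^{\theta^{1/3}}\big)=o(1).$$
Hence $h_\ell=(1-h_\ell)\,a_\ell/a_{\ell+1}=(1-o(1))\,a_\ell/a_{\ell+1}$. The arithmetic–geometric mean inequality and $a_M\le\kappa$ now give
$$\frac{c(a)}{1-\gamma}\ge(1-o(1))\sum_{\ell<M}\gamma^\ell\frac{a_\ell}{a_{\ell+1}}\ge(1-o(1))\,Me_M=(1-o(1))\,\theta\,\gamma^{\theta-1/2}.\qquad∎$$

## Appendix C. Proof of Theorem 5.1

We use the multi-prover system of Feige (1998, Section 2.3) in the following form.

**Theorem C.1 (Feige, 1998).** *For every $K\ge2$ and $\delta>0$, there are a finite set $A$ and an integer $D$ such that the following problem is NP-hard. The input consists of a finite set $\Omega$, partitions $\mathcal P_1,\dots,\mathcal P_K$ of $\Omega$ into blocks of size $D$, and a nonempty list $\mathcal L_{t,B}\subseteq A^B$ for each $B\in\mathcal P_t$. Call $\sigma:\Omega\to A$ $t$-admissible if $\sigma|_B\in\mathcal L_{t,B}$ for all $B\in\mathcal P_t$. The task is to distinguish two cases.*

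- *Yes: some $\sigma$ is $t$-admissible for every $t$.*
- *No: whenever $\sigma_t$ is $t$-admissible for each $t$, the values $\sigma_1(\omega),\dots,\sigma_K(\omega)$ are pairwise distinct for all but at most $\delta|\Omega|$ elements $\omega$.*

In Feige's terminology, $\Omega$ is the set of random strings, and a block of $\mathcal P_t$ consists of the strings that produce one question to prover $t$. A list records the assignments to the distinguished variables that the possible answers induce. Both cases are preserved under taking disjoint copies.

**Construction.** Let $\varepsilon_0>0$ be rational, and choose a rational cycle $a$ with $c(a)\le\mu+\varepsilon_0$. We build an instance with $\eta^*\ge\gamma/2-\varepsilon_0/\gamma$ in the Yes case and $\eta^*\le c(a)+2\varepsilon_0$ in the No case. Taking $\varepsilon_0\le\gamma\varepsilon/3$ then proves the theorem.

Let $k,\pi,Z,H,\Lambda$ be as in Section 4.1. Fix a map $\lambda:[Z]\to\{0,\dots,k\}$ that takes each value $\ell$ exactly $Z\pi_\ell$ times. Choose $K$ and $\delta$ with
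$$(k+1)/\sqrt K+\delta\le\varepsilon_0^2,\tag{6}$$
and obtain $A$ and $D$ from Theorem C.1. Put $J=(DZ^{|A|}+1)^k$, and choose an integer $C\ge J/(\gamma\varepsilon_0)$. All these numbers are constants.

Each partition has $N=|\Omega|/D$ blocks. After taking a constant number of disjoint copies, we may assume that $p=N/C$ and $r=p/\gamma$ are integers.

The customers are the pairs $(\omega,u)\in\Omega\times[Z]^A$, with equal demands. Such a customer *lies over* a block $B$ if $\omega\in B$. For a pattern $f$, an element $\omega\in\Omega$ and a label $s\in A$, define
$$X_f(\omega,s)=\mathbb E_u\Big[h\big(a_{\lambda(u_s)},a_{f(\omega,u)}\big)-H\big(a_{f(\omega,u)}\big)\Big],$$
where $u$ is uniform. We call $f$ *harmless* on $B\in\mathcal P_t$ if
$$\sum_{\omega\in B}X_f\big(\omega,\sigma(\omega)\big)\ge-\varepsilon_0D\qquad\forall\,\sigma\in\mathcal L_{t,B}.$$
This property depends only on the values of $f$ over $B$. We shall use the following fact:
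$$X_f(\omega,\cdot)\equiv0\quad\text{if }f(\omega,u)\equiv0,\text{ or if }f(\omega,u)\equiv\lambda(u_{s'})\text{ for some }s'\in A.\tag{7}$$
Indeed, if $f(\omega,u)$ is independent of $u_s$, the two expectations agree by the definition of $H$. In the remaining case $s=s'$, both equal $1/2$.

The sites are the affordable patterns $f$ for which there is a $t\in[K]$ such that

- $f$ is nonzero over at most $C$ blocks of $\mathcal P_t$, and
- $f$ is harmless on every block of $\mathcal P_t$.

A constant number of customers lie over each block. So there are $O(N^C)$ sites, and they can be listed in polynomial time. By (7), each block supports a nonzero site, so $n\ge N\ge r$. The instance is $\kappa$-bounded, and Lemma 4.1 applies to it.

**The Yes case.** Let $\sigma$ be admissible for every $t$, and define the layout $F(\omega,u)=\lambda(u_{\sigma(\omega)})$. Divide $\mathcal P_1$ into $p$ groups of $C$ blocks. The restriction of $F$ to one group, extended by zero, is affordable. It is harmless on every block by (7). These $p$ sites form a set $S$ with $v_i(S)=a_{F(i)}$ for all $i$.

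For any site $f$, we have
$$\frac1m\sum_i\Big(h\big(a_{F(i)},1\big)-h\big(a_{F(i)},a_{f(i)}\big)\Big)=\Lambda(f)-\frac1{|\Omega|}\sum_\omega X_f\big(\omega,\sigma(\omega)\big)\le\Lambda(f)+\frac{\varepsilon_0}p.\tag{8}$$
To see the inequality, use the partition associated with $f$. Blocks over which $f$ vanishes contribute zero to the sum over $\omega$, by (7). Each of the at most $C$ other blocks contributes at least $-\varepsilon_0D$, and $CD/|\Omega|=1/p$.

Every term on the left of (8) is nonnegative, and $\frac1m\sum_ih(a_{F(i)},1)=H(1)$. Summing (8) over the sites of any $T\in\mathcal Y$ and applying Lemma 4.1(ii) gives
$$g(S,T)\ge H(1)-\sum_{f\in T}\Lambda(f)-\frac{r\varepsilon_0}p\ge\frac\gamma2-\frac{\varepsilon_0}\gamma.$$

**The No case.** Let $S\in\mathcal X$. Take $F$ from Lemma 4.1(i) and put $f=F^+$. We first show that, for some $t$, the pattern $f$ is harmless on all but at most $\varepsilon_0N$ blocks of $\mathcal P_t$.

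For each $t$ and each $B\in\mathcal P_t$, choose a member $\sigma$ of $\mathcal L_{t,B}$ that minimizes $\sum_{\omega\in B}X_f(\omega,\sigma(\omega))$. These choices define a $t$-admissible map $\sigma_t$.

For $y\in[Z]$, put $\psi_\ell(y)=h(a_{\lambda(y)},a_\ell)-H(a_\ell)$. Each $\psi_\ell$ has mean zero and absolute value at most $1$. Suppose that the labels $s_t=\sigma_t(\omega)$ are pairwise distinct, and let $\chi_t$ be the sign of $X_f(\omega,s_t)$. Then
$$\sum_{t=1}^K|X_f(\omega,s_t)|=\sum_{\ell=0}^k\mathbb E_u\Big[\mathbf 1\{f(\omega,u)=\ell\}\sum_{t=1}^K\chi_t\psi_\ell(u_{s_t})\Big]\le(k+1)\sqrt K.$$
The inequality holds because each inner sum has independent terms of mean zero, and hence second moment at most $K$.

For the at most $\delta|\Omega|$ other elements $\omega$, we use $|X_f|\le1$. Averaging over $t$ and applying (6), we find a $t$ with
$$\sum_\omega\big|X_f\big(\omega,\sigma_t(\omega)\big)\big|\le\varepsilon_0^2|\Omega|.$$
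A block of $\mathcal P_t$ on which $f$ is not harmless contributes more than $\varepsilon_0D$ to this sum. So there are at most $\varepsilon_0N$ such blocks, as claimed.

It remains to assemble the follower's sites. The *type* of a block records how often $f$ takes each value $\ell\in[k]$ over it. There are at most $J$ types. If $f$ is harmless on $N'$ blocks of $\mathcal P_t$ of a given type, give $\lfloor N'/r\rfloor$ of them to each of $r$ disjoint groups.

Each group has at most $N/r\le C$ blocks. By (4), $f$ takes the value $\ell\in[k]$ at most $\pi_\ell m/p$ times over each group. Thus the restriction of $f$ to a group, extended by zero, is a site. Let $T\in\mathcal Y$ contain these sites.

At most $\varepsilon_0N+Jr\le2\varepsilon_0N$ blocks belong to no group. Every customer $i$ over the other blocks has $v_i(T)\ge a_{F^+(i)}$ and $v_i(S)\le a_{F(i)}$. By (4),
$$g(S,T)\le c(a)+2\varepsilon_0.$$
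Since $S$ was arbitrary, $\eta^*\le c(a)+2\varepsilon_0$. ∎
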